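\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\aalpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfcc}{\boldsymbol{\mathsf{c}}}
\newcommand{\pB}{p_{\sfB}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}

\title{A Short Proof That a Source Code\\
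 with Decoder Side Information\\
 Yields a Channel Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
 A short proof is given of a theorem of Muramatsu and Miyake,
 which turns any source code with decoder side information
 into a channel code whose error probability is larger
 by at most a vanishing amount.
 The code and the assumptions are unchanged:
 the input alphabet is finite,
 the message is a hash value from an ensemble
 with the balanced-coloring property,
 and the two coding rates sum to less than the spectral inf-entropy rate
 of the input.
 The proof consists of the inequality $1/t\geq 2-t$
 and one exchange of sums.
 It uses neither a leftover hash lemma nor the variational distance,
 and it removes the square root from the original finite-length bound.
\end{abstract}

\section{Introduction}

In source coding with decoder side information~\cite{SW73},
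a source output $X^n$ is compressed to $AX^n$,
and a decoder estimates $X^n$ from $AX^n$ and a correlated observation $Y^n$.
When $X^n$ and $Y^n$ are the input and output of a channel,
the same decoder can be used for communication.
The two terminals agree on a value $\cc$ and a hash function $B$.
To convey a message $\mm$, the sender draws $X^n$
conditioned on $AX^n=\cc$ and $BX^n=\mm$.
The receiver runs the source decoder on $(\cc,Y^n)$
and applies $B$ to the result.
Muramatsu and Miyake~\cite[Theorem~1]{MM16} proved that
some choice of $(B,\cc)$ makes this channel code
asymptotically at least as reliable as the source code.
They assume a finite input alphabet,
a weak bound on the collision probabilities of $B$,
and a sum of rates below the spectral inf-entropy rate of the input.
The channel and the source code are otherwise arbitrary.

The contribution of this paper is a simpler proof of that theorem,
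for the same code and under the same assumptions.
The probability that the sender emits a given input
is inversely proportional to the mass $t$ of the bin containing it,
normalized so that $t=1$ for perfectly balanced bins.
We replace $1/t$ by its lower bound $2-t$.
The resulting bound on the probability of correct decoding
is linear in the collision events of $B$,
so the assumption on $B$ applies to it directly.

Earlier reductions of channel coding
to source coding with side information include
those of Muramatsu, Uyematsu, and Wadayama~\cite{MUW05},
Renes and Renner~\cite{RR11},
Yassaee, Aref, and Gohari~\cite{YAG14,YAG13b},
and Muramatsu~\cite{CRNG}.
A multi-terminal version of the theorem is given in~\cite{MM18}.
The proofs in~\cite{MM16,RR11,YAG14,YAG13b,CRNG} share a plan.
They first show that a hash value is almost uniform,
by a version of the leftover hash lemma~\cite{IZ89},
and then add the variational distance from uniformity
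to the error probability.
The proof below has neither step.
To our knowledge, no earlier proof of the theorem avoids them.

The closest precedent for our argument is
the technique of Yassaee, Aref, and Gohari~\cite{YAG13a},
to whom the idea of bounding the probability of correct decoding
by the convexity of $1/t$ should be credited.
They apply the Jensen inequality to stochastic encoders and decoders
for codebooks with independent codewords.
In their work on random binning~\cite{YAG13b},
they use it for the source decoder,
but still treat the channel encoder through the variational distance.
We apply the idea to that encoder, in a tangent-line form
that accommodates the weak hash assumption of~\cite{MM16}
(Remark~\ref{rem:tangent}).
Our other two ingredients are standard.
Capping probabilities at a threshold is the usual smoothing of
min-entropy~\cite{RW05},
and our collision count is of the kind used to prove
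leftover hash lemmas~\cite{CRNG,IZ89}.
Avoiding the variational distance is also known to help
in key derivation~\cite{BDK11,DY13}.
Regula and Cheng~\cite{RC26} bound that distance itself without a square root
by using a binning function tailored to the source,
whereas here the function must come from a prescribed ensemble.

Section~\ref{sec:source} fixes the notation.
Section~\ref{sec:channel} recalls the code and states the results,
and Section~\ref{sec:revisit} compares them with the original argument.
The proofs are in Section~\ref{sec:proof}
and rely on no cited result.

\section{General Source and Channel}
\label{sec:source}

Let $\X$ be a finite set and let $\Y$ be any measurable space.
For each $n$, we are given a distribution $\mu_{X^n}$ on $\X^n$
and a channel $\mu_{Y^n|X^n}$ from $\X^n$ to $\Y^n$,
which together determine the law of $(X^n,Y^n)$.
No relation between different block lengths is required.
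We abbreviate $\mu_{X^n}$ to $\mu$, and logarithms have base $2$.
The {\em spectral inf-entropy rate}~\cite{HAN}
of $\XX\equiv\{X^n\}_{n=1}^{\infty}$ is
\begin{equation}
 \uH(\XX)\equiv
 \sup\left\{h:\lim_{n\to\infty}\mu(\{\xx:\mu(\xx)>2^{-nh}\})=0\right\}.
 \label{eq:uH}
\end{equation}

For a real function $g$ on $\X^n$ and $\T\subset\X^n$,
we write $g(\T)\equiv\sum_{\xx\in\T}g(\xx)$.
The indicator of a statement is $\chi(\cdot)$.
For functions $A$ and $B$ on $\X^n$, not necessarily linear,
we write $A\xx$ for the value at $\xx$ and $\im A$ for the image, and put
\[
 \C_A(\cc)\equiv\{\xx:A\xx=\cc\},
 \qquad
 \C_{AB}(\cc,\mm)\equiv\{\xx:A\xx=\cc,\ B\xx=\mm\}.
\]

\section{Channel Code Built from Source Code with Decoder Side Information}
\label{sec:channel}

The hash property and the construction recalled in this section
are those of~\cite{MM16}.

\subsection{$(\aalpha,\bbeta)$-Balanced-Coloring Property}

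For each $n$, let $\B$ be a set of functions on $\X^n$
such that $\im\B\equiv\bigcup_{B\in\B}\im B$ is finite,
and let $\pB$ be a distribution on $\B$.
The pair $(\B,\pB)$ is called an {\em ensemble}. We write
\[
 M\equiv|\im\B|,
 \qquad
 p(\xx,\xx')\equiv\pB(\{B:B\xx=B\xx'\}).
\]

\begin{df}[{\cite{MM16,CRNG-VLOSSY}}]
A sequence of ensembles has the
{\em $(\aalpha,\bbeta)$-balanced-coloring property}
if the sequences $\aalpha\equiv\{\alpha(n)\}$ and $\bbeta\equiv\{\beta(n)\}$
satisfy
\begin{gather}
 \limsup_{n\to\infty}\alpha(n)=1,
 \tag{BC1}\label{eq:BC1}
 \\
 \limsup_{n\to\infty}\frac1n\log(\beta(n)+1)=0,
 \tag{BC2}\label{eq:BC2}
\end{gather}
and, for all sufficiently large $n$,
\begin{equation}
 \sum_{\xx\neq\xx':\ p(\xx,\xx')>\alpha(n)/M}p(\xx,\xx')\leq\beta(n)
 \quad\text{for every}\ \xx'\in\X^n.
 \tag{BC3}\label{eq:BC3}
\end{equation}
\end{df}

We drop the argument $n$ from now on.
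Two-universal classes~\cite{CW}, including random binning
and uniformly random matrices, have this property with $\alpha=1$ and $\beta=0$.

\subsection{Construction of Channel Code}

A source code with decoder side information is a pair $(A,\xx_A)$,
where $A$ is a function on $\X^n$
and $\xx_A:\im A\times\Y^n\to\X^n$ is measurable.
Its error probability, which need not be small, is
\[
 \Error(A)\equiv P\left(\xx_A(AX^n|Y^n)\neq X^n\right).
\]

Each $B\in\B$ and $\cc\in\im A$ define a channel code
with message set $\im\B$.
Given a message $\mm$, the encoder emits $\xx\in\C_{AB}(\cc,\mm)$
with probability $\mu(\xx)/\mu(\C_{AB}(\cc,\mm))$.
This is the constrained-random-number generator of~\cite{CRNG}.
If the denominator is zero, the transmission counts as an error.
The decoder is
\[
 \psi_n(\yy)\equiv B\xx_A(\cc|\yy).
\]
Let $\Error(A,B,\cc)$ be the error probability for a uniform message.
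Since $\xx$ can be emitted only for the message $B\xx$, we have
\begin{equation}
 1-\Error(A,B,\cc)
 =
 \sum_{\xx\in\C_A(\cc):\ \mu(\xx)>0}
 \frac{P\left(X^n=\xx,\ \psi_n(Y^n)=B\xx\right)}
 {M\mu(\C_{AB}(\cc,B\xx))},
 \label{eq:correct}
\end{equation}
where $(X^n,Y^n)$ is still the pair defined in Section~\ref{sec:source}.

Let $\sfB$ and $\sfcc$ be independent, where $\sfB$ has distribution $\pB$
and $\sfcc$ has the distribution of $AX^n$.
Our finite-length bound is the following lemma,
which is proved in Section~\ref{sec:proof-lem}.

\begin{lem}
\label{lem:finite}
Fix $n$, and let $(\B,\pB)$ satisfy (\ref{eq:BC3}) with $\alpha\geq1$.
For every source code $(A,\xx_A)$ and every $\lambda>0$,
\begin{equation}
 E_{\sfB\sfcc}[\Error(A,\sfB,\sfcc)]
 \leq
 \Error(A)+\mu(\{\xx:\mu(\xx)>\lambda\})
 +\alpha-1+[\beta+1]|\im A|M\lambda.
 \label{eq:finite}
\end{equation}
\end{lem}

The theorem follows from a choice of $\lambda$,
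which is made in Section~\ref{sec:proof-thm}.

\begin{thm}[{Muramatsu and Miyake~\cite[Theorem~1]{MM16}}]
\label{thm:channel}
Let $r$ and $R$ satisfy
\[
 r+R<\uH(\XX),
\]
and let a sequence of ensembles with $|\im\B|\leq2^{nR}$
have the $(\aalpha,\bbeta)$-balanced-coloring property.
Let $\delta>0$.
If $n$ is sufficiently large, then
for every source code $(A,\xx_A)$ with $|\im A|\leq2^{nr}$
there are $B\in\B$ and $\cc\in\im A$ such that
\[
 \Error(A,B,\cc)\leq\Error(A)+\delta.
\]
\end{thm}

\begin{rem}
In~\cite{MM16}, the rates are specified by the equalities
$|\im A|=2^{nr}$ and $|\im\B|=2^{nR}$.
The inequalities above include this case and allow for rounding.
The consequence for capacity is the same as in~\cite{MM16}:
source codes with vanishing error probability and rate approaching
the conditional spectral sup-entropy rate $\oH(\XX|\YY)$
give reliable channel codes at every positive rate below
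$\uH(\XX)-\oH(\XX|\YY)$.
\end{rem}

\section{Leftover-Hash Argument Revisited}
\label{sec:revisit}

This section explains what has been removed from the original proof.
Nothing in it is needed in Section~\ref{sec:proof}.

The proof in~\cite{MM16} has four stages.
A change of measure bounds the excess error probability
by the variational distance between the uniform distribution
and the law of $BX^n$ given $AX^n$.
The triangle inequality splits this distance
into typical and atypical parts.
An extended leftover hash lemma, quoted from~\cite{CRNG},
is applied to the typical part of each set $\C_A(\cc)$.
Finally, the Jensen inequality merges the resulting square roots.
With $\lambda$ as the threshold defining the typical set, the outcome is
\begin{equation}
 E_{\sfB\sfcc}[\Error(A,\sfB,\sfcc)]
 \leq
 \Error(A)+2\mu(\{\xx:\mu(\xx)>\lambda\})
 +\sqrt{\alpha-1+[\beta+1]|\im A|M\lambda}.
 \label{eq:old}
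\end{equation}
The quoted lemma needs a proof of its own,
by passing from the $\ell_1$ norm to the $\ell_2$ norm
and counting collisions.
Of all these steps we keep only the threshold and the collision count.
The inequality $1/t\geq2-t$ replaces the rest,
and (\ref{eq:finite}) is (\ref{eq:old})
without the factor $2$ and the square root.

\begin{rem}
No estimate of the distance from uniformity, however sharp,
gives (\ref{eq:finite}) when that distance is added to $\Error(A)$.
Let $\mu$ be uniform on $N\equiv|\X|^n$ points, let $A$ be constant,
and let $\sfB$ be a uniformly random function into $\{0,1\}$.
With $\lambda=1/N$, Lemma~\ref{lem:finite} bounds the excess error probability
by $2/N$.
For a given $B$, the total variation distance of $BX^n$ from uniformity
is $|S|/[2N]$, where $S\equiv\sum_{\xx}(-1)^{B\xx}$.
Over the ensemble, $S$ is a sum of $N$ independent uniform signs,
so the expected distance has order $1/\sqrt N$.
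\end{rem}

\begin{rem}
\label{rem:tangent}
When $\beta>0$, condition (\ref{eq:BC3}) allows an improbable input $\xx$
to collide often with a much more probable input $\xx'$.
The expected normalized mass of the bin containing $\xx$
can then be far above $1$,
and the Jensen inequality gives a poor bound for that $\xx$.
The tangent line is linear, so we can sum over $\xx$ first
and apply (\ref{eq:BC3}) at $\xx'$.
Only the weight of $\xx$ then needs to be capped,
and the bins need no truncation.
\end{rem}

\section{Proofs}
\label{sec:proof}

In this section, vectors of probability zero under $\mu$
are omitted from all sums.

\subsection{Proof of Lemma~\ref{lem:finite}}
\label{sec:proof-lem}

Let
\[
 g(\xx)\equiv
 \min\left\{P\left(X^n=\xx,\ \xx_A(A\xx|Y^n)=\xx\right),\ \lambda\right\}.
\]
Before capping at $\lambda$, these probabilities sum to $1-\Error(A)$.
The cap lowers a term only if $\mu(\xx)>\lambda$,
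and then by at most $\mu(\xx)$. Hence
\begin{equation}
 1-\Error(A)-\mu(\{\xx:\mu(\xx)>\lambda\})\leq g(\X^n)\leq1.
 \label{eq:mass}
\end{equation}

Fix $\cc$ such that $\C\equiv\C_A(\cc)$ has $\mu(\C)>0$.
For $\xx\in\C$ with $\mu(\xx)>0$, define the normalized mass of its bin by
\[
 t_B(\xx)\equiv\frac{M\mu(\C_{AB}(\cc,B\xx))}{\mu(\C)}
 =M\sum_{\xx'\in\C}\frac{\mu(\xx')}{\mu(\C)}\chi(B\xx=B\xx')>0.
\]
If $\xx_A(\cc|\yy)=\xx$, then $\psi_n(\yy)=B\xx$.
So the numerator in (\ref{eq:correct}) is at least $g(\xx)$,
and the inequality $1/t\geq2-t$ for $t>0$ gives
\begin{equation}
 \mu(\C)[1-\Error(A,B,\cc)]
 \geq\sum_{\xx\in\C}\frac{g(\xx)}{t_B(\xx)}
 \geq2g(\C)-\sum_{\xx\in\C}g(\xx)t_B(\xx).
 \label{eq:tangent}
\end{equation}
Averaging the last sum over $\sfB$ and exchanging the order of summation,
we obtain
\begin{equation}
 E_{\sfB}\left[\sum_{\xx\in\C}g(\xx)t_{\sfB}(\xx)\right]
 =\sum_{\xx'\in\C}\frac{\mu(\xx')}{\mu(\C)}
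 \left[M\sum_{\xx\in\C}g(\xx)p(\xx,\xx')\right]
 \leq\alpha g(\C)+[\beta+1]M\lambda.
 \label{eq:collision}
\end{equation}
Indeed, the weights $\mu(\xx')/\mu(\C)$ sum to $1$,
and the bracket they multiply obeys the bound for each $\xx'$.
Its terms with $p(\xx,\xx')\leq\alpha/M$ contribute at most $\alpha g(\C)$.
In its other terms we use $g(\xx)\leq\lambda$;
their collision probabilities sum to at most $\beta+1$ by (\ref{eq:BC3}),
where the $1$ accounts for $\xx=\xx'$.

We now take the expectation of (\ref{eq:tangent}),
insert (\ref{eq:collision}),
and sum over the at most $|\im A|$ values of $\cc$ with $\mu(\C_A(\cc))>0$.
This gives
\[
 1-E_{\sfB\sfcc}[\Error(A,\sfB,\sfcc)]
 \geq g(\X^n)-[\alpha-1]g(\X^n)-[\beta+1]|\im A|M\lambda.
\]
Applying the lower bound in (\ref{eq:mass}) to the first term
and the upper bound to the second yields (\ref{eq:finite}).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:channel}}
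\label{sec:proof-thm}

Replacing $\alpha$ by $\max\{\alpha,1\}$ preserves
(\ref{eq:BC1}) and (\ref{eq:BC3}), so we may assume that $\alpha\geq1$.
Choose $h$ with $r+R<h<\uH(\XX)$,
and apply Lemma~\ref{lem:finite} with $\lambda=2^{-nh}$.
For all sufficiently large $n$,
\[
 E_{\sfB\sfcc}[\Error(A,\sfB,\sfcc)]-\Error(A)
 \leq
 \mu(\{\xx:\mu(\xx)>2^{-nh}\})+[\alpha-1]+[\beta+1]2^{-n[h-r-R]}.
\]
The three terms on the right do not depend on the source code,
and they tend to zero by (\ref{eq:uH}), (\ref{eq:BC1}), and (\ref{eq:BC2}),
respectively.
Their sum is therefore eventually at most $\delta$,
and some pair $(B,\cc)$ does at least as well as the average.
\hfill\IEEEQED

\end{document}
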